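# Near-Optimal Motion Planning for Many Ball Robots in Polynomial Time, and the Clearance It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for multi-robot motion planning (MRMP) compare a planner with the best plan of clearance $\delta$. They are attained by searching a tensor roadmap, whose size is exponential in the number $R$ of robots. We ask when this search can be avoided. We consider labeled balls of radius $\rho$ amid arbitrary obstacles in a unit cube of fixed dimension $d\ge2$, and compare with the best plan for balls of radius $\rho+\delta$. If $\delta\ge\kappa\rho$ for a fixed $\kappa>1$, a randomized algorithm with expected running time polynomial in $R$ and $1/\delta$ achieves a constant factor for both total length and makespan. If $\delta/\rho$ exceeds a polynomial in $1/\varepsilon$ that does not depend on $R$, the factor improves to $1+\varepsilon$, and also applies to the sum of arrival times and to individual deadlines. If $\delta=\kappa\rho$ for a fixed $\kappa<1$ and $d\ge3$, no constant factor is achievable for total length in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus, for total length in dimension at least three, the threshold for constant-factor approximation is a clearance of one robot radius.

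## I. Introduction

Fleets of warehouse vehicles or drones may contain thousands of robots. A planner for such a fleet should handle arbitrary obstacles, finish quickly, and return a plan whose length and duration are provably close to the best possible. These requirements conflict, since even deciding whether a multi-robot plan exists is PSPACE-hard [11].

Sampling-based planning relaxes the problem by competing only with plans that keep a clearance $\delta$. Dayan, Solovey, Pavone and Halperin [1] showed that a finite sample set per robot then suffices: the tensor product of the individual roadmaps contains a plan whose total length is within $1+\varepsilon$ of this benchmark. The number of samples per robot is independent of $R$, but the product has exponentially many vertices. Their paper ends by asking for more scalable ways to explore it, and for time-based costs.

In this work we study how much clearance is needed to remove the exponential dependence on $R$. For ball robots, the deciding quantity is the ratio between the clearance and the radius.

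**Related work.** Asymptotic optimality of the tensor roadmap was established in [4]. Finite-sample bounds were given for one robot by Tsao et al. [2], extended to many robots in [1], and improved using better lattices by Panasoff and Solovey [3]. Agarwal, Holmgren and Steiger [5] approximate the total length of the best plan for slightly enlarged squares or discs within $1+\varepsilon$. Their running time is polynomial when the number of robots is constant.

Known algorithms that are polynomial in $R$ rely on separation assumptions. Solovey et al. [10] obtain near-optimal total length for unlabeled discs. Demaine et al. [9] obtain a constant factor for the makespan of separated labeled robots when there are no obstacles.

For labeled robots amid obstacles, Solomon and Halperin [6] introduced *revolving areas*. These are free balls of radius $2\rho$ that contain one start or goal placement and avoid all the others. Under this assumption, Agarwal, Geft, Halperin and Taylor [7] approximate the unrestricted optimal total length in the plane within a constant factor. Farhana, Filtser and Goldshtein [8] relax the separation between robots at the price of a factor $O(R)$. They also observe that distance $2\rho$ from the obstacles is needed to guarantee that a labeled plan exists. These three algorithms send one robot at a time to its goal, so they do not approximate the makespan.

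**Contribution.** We compare with the best plan for robots of radius $\rho+\delta$ and prove three results in fixed dimension $d$.

1. For $\delta\ge\kappa\rho$ with fixed $\kappa>1$, total length and makespan can be approximated within a constant in expected time polynomial in $R$ and $1/\delta$ (Theorem 3). Starts may overlap goals arbitrarily.
2. For $(\delta/\rho)^{d-1}\ge c(d)\,\varepsilon^{-(d+1)}\log(2/\varepsilon)$, the factor becomes $1+\varepsilon$. This covers total length, makespan, weighted sums of arrival times and individual deadlines (Theorem 5).
3. For $\delta=\kappa\rho$ with fixed $\kappa<1$ and $d\ge3$, approximating total length within any constant is NP-hard under randomized reductions (Theorem 6).

We are not aware of an earlier constant-factor makespan guarantee, or an earlier $(1+\varepsilon)$ guarantee, that is polynomial in $R$ for labeled robots in a continuous workspace with obstacles. The guarantee of [1] holds for general robots and every $\delta>0$. The third result shows that no such guarantee can be expected in polynomial time.

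Our algorithms use a single roadmap and treat the robots as packets. Route selection follows Srinivasan and Teo [13], with the rounding of Karp et al. [15]. Scheduling adapts Rothvoß's proof [14] of the theorem of Leighton, Maggs and Rao [12]. Packets can share a node and wait in unlimited buffers at their endpoints, whereas robots cannot, and most of our work goes into bridging this difference. The lower bound turns narrow corridors into the fixed charges of buy-at-bulk network design, whose hardness is due to Andrews [17].

Section II defines the problem and develops the routing tools. Sections III and IV give the two algorithms, and Section V gives the lower bound. Section VI lists open questions.

## II. Routes and schedules on a single roadmap

We first define the problem. We then show how to choose routes that overload no region, and how to time them so that no region is ever crowded.

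### A. Basics of multi-robot motion planning

The dimension $d\ge2$ is fixed, and $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$. The robots are $R$ open balls of radius $\rho$. Their centers move in a common free space $\mathcal C^f\subset[0,1]^d$. Robot $i$ has a start $s_i$ and a goal $g_i$.

A *plan* consists of $1$-Lipschitz trajectories $\sigma_i:[0,\infty)\to\mathcal C^f$ that begin at $s_i$, eventually rest at $g_i$, and satisfy $\|\sigma_i(t)-\sigma_j(t)\|\ge2\rho$ for all $t$ and $i\ne j$. We write $L_i$ for the length of $\sigma_i$. The *arrival time* $A_i$ is the first time after which robot $i$ stays at $g_i$. The *total length* is $\sum_iL_i$ and the *makespan* is $\max_iA_i$.

**Definition 1** (Robust plan). A plan is *$\delta$-robust* if, for all $t$ and $i\ne j$,
$$\mathcal B_\delta(\sigma_i(t))\subset\mathcal C^f\qquad\text{and}\qquad\|\sigma_i(t)-\sigma_j(t)\|\ge2\rho+2\delta .$$

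In other words, the plan remains valid for robots of radius $\rho+\delta$. This agrees with the clearance of [1] up to a factor of two: a $2\delta$-clear plan is $\delta$-robust, and a $\delta$-robust plan is $\delta$-clear. We write $L_i^*$ and $A_i^*$ for the lengths and arrival times of a $\delta$-robust plan. As in [1], the plans we return are collision free but need not be robust.

The algorithms use unit-cost real arithmetic and access the obstacles only through tests of the form $\mathcal B_r(x)\subset\mathcal C^f$. They first check that the start configuration and the goal configuration each satisfy Definition 1. We assume from now on that they do.

We use two standard probabilistic tools.

* *Chernoff bounds.* Let $Y$ be a sum of independent variables in $[0,y]$ with $\mathbb EY\le\mu$. Then $\Pr[Y>(1+\theta)\mu]\le e^{-\theta^2\mu/(3y)}$ for $0<\theta\le1$, and $\Pr[Y\ge x]\le2^{-x/y}$ for $x\ge6\mu$.
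* *The local lemma* [16]. Consider finitely many events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D$ others, where $ep(D+1)\le1$. Then resampling finds an outcome that avoids all the events, and the expected number of resamplings is linear in the number of events.

### B. Selecting routes

Fix $0<r\le\delta/4$ and $0<\varepsilon\le1$, and put $\beta=\varepsilon r/9$. Let $\mathcal X$ be a set of $O(\beta^{-d})$ points such that every point of $[\delta,1-\delta]^d$ is within $\beta$ of $\mathcal X$. The staggered grid of [1] is one such set.

The vertices of our *roadmap* are the starts, the goals, and the points $x\in\mathcal X$ with $\mathcal B_{\delta-r}(x)\subset\mathcal C^f$. Vertices at distance at most $r$ are joined by an edge. Every point of an edge has clearance at least $\delta/2$ from the obstacles.

Partition space into congruent cubical *cells* of diameter $r$. A roadmap path is *tidy* if it has at most two vertices in each cell. Any path can be made tidy without increasing its length: while some cell contains two nonconsecutive vertices, delete the vertices between them. A tidy path $\pi$ has $O(1+\|\pi\|/r)$ vertices, where $\|\pi\|$ is its length.

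A *scale* is one of the numbers $\delta,2\delta,4\delta,\dots,\tau_{\max}$. Here $\tau_{\max}$ is the first such number that is at least $R\delta$ and at least $2r$ times the largest possible number of vertices of a tidy path, which is $O(r^{-d})$.

**Lemma 1** (Route selection). *Let $I$ be a set of robots with $\|s_i-g_i\|\ge\delta/2$. For $i\in I$ let $h_i(\ell,\tau)\in[0,\infty]$ be polynomial-time computable and nondecreasing in both arguments. In time polynomial in $R$ and $1/\beta$ we can find tidy paths $\pi_i$ from $s_i$ to $g_i$ and scales $\tau_i\ge\|\pi_i\|$, with every $h_i(\|\pi_i\|,\tau_i)$ finite, such that:*

*(i) for each scale $\tau$, the paths of scale $\tau$ have in total $O(\tau/\delta)$ vertices in each cell;*

*(ii) for every $\delta$-robust plan,*
$$\sum_{i\in I}h_i(\|\pi_i\|,\tau_i)\le\sum_{i\in I}h_i\big((1+\varepsilon)L_i^*,\,4A_i^*\big).$$

*The procedure may fail only if no $\delta$-robust plan makes the right-hand side finite. The constant in (i) depends only on $d$ and $\delta/r$.*

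*Proof.* Round every edge length up to a positive multiple of $\beta$. We first extract routes from a robust plan.

Cut the trajectory of robot $i$ into $n=\lceil2L_i^*/r\rceil\le3L_i^*/r$ arcs of equal length. Move each interior cut point to a sample within distance $\beta$. This gives a roadmap path, which we make tidy. Its rounded length is at most $L_i^*+3\beta n\le(1+\varepsilon)L_i^*$.

Give this path the least scale that is at least $2A_i^*$, or $\tau_{\max}$ if there is none. This scale is at least the rounded length. It is at most $4A_i^*$, because $A_i^*\ge\delta/2$.

Suppose a path of scale $\tau<\tau_{\max}$ has a vertex in a given cell. Its robot is within $\beta$ of the cell at some time $t\le\tau/2$. It is therefore within $2\delta$ of the cell throughout $[t,t+\delta]\subset[0,2\tau]$. Only $O(1)$ robots can be that close at once, since they are $2\delta$ apart. So these paths have at most $c_0\tau/\delta$ vertices in the cell, where $c_0=c_0(d)\ge2$. The same bound holds for $\tau_{\max}\ge R\delta$.

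Now form a linear program. For each robot $i$ and scale $\tau$, take the acyclic network whose nodes $(v,\ell)$ record a roadmap vertex $v$ and a rounded distance traveled $\ell\le\tau$. Robot $i$ sends one unit of flow in total, divided among its networks, from $(s_i,0)$ to the nodes $(g_i,\ell)$. Flow that ends at $(g_i,\ell)$ pays $h_i(\ell,\tau)$, and endpoints of infinite price are forbidden. For each cell and scale $\tau$, the total flow of that scale through nodes in the cell is at most $c_0\tau/\delta$.

The program has polynomial size, and its optimum is at most the right-hand side of (ii). Solve it, decompose the flows into paths, and make those paths tidy while keeping their prices. Each robot now has weights summing to one on its candidate routes. Divide each cell constraint of scale $\tau$ by $\tau/\delta$. The coefficients of any one route then sum to at most $\alpha=O(\delta/r)$.

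Suppose $n>0$ weights lie strictly between $0$ and $1$. They belong to at most $n/2$ robots. Fewer than $n/2$ cell constraints have total coefficient greater than $2\alpha$ on these weights. Hence some nonzero change of these weights preserves the left-hand sides of those constraints and every robot's sum. Move along this change or its opposite, without increasing the price, until another weight becomes integral, and repeat.

A cell constraint changes by at most $2\alpha$ after we stop preserving it. The final integral solution therefore satisfies (i) and (ii). ∎

### C. Scheduling routes

The next lemma spreads the routes out in time while keeping their speeds nearly constant.

**Lemma 2** (Scheduling). *Let $b,w\ge1$ and $B\ge\max(b,2)$ be integers. Consider finitely many sequences $p_i(0),p_i(1),\dots$ of places, each with at most $Bw$ entries. Suppose each place occurs at most $b$ times in one sequence and at most $Bw$ times overall. In expected time polynomial in the input size and $w$, we can find real times $\phi_i(k)$ with*
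$$0\le\phi_i(0)\le2(w-1),\qquad|\phi_i(k+1)-\phi_i(k)-1|\le1/B,$$
*such that for every place $p$ and integer $t$,*
$$N(p,t):=\#\{(i,k):p_i(k)=p,\ \lfloor\phi_i(k)\rfloor=t\}\le c_1bB .$$
*Here $c_1$ is an absolute integer constant.*

*Proof.* Let $W_*=c_2B$ for a large absolute integer $c_2$. Put $W_0=w$, and put $W_{\ell+1}=\lfloor\sqrt{W_\ell}\rfloor$ as long as $W_\ell\ge W_*^2$. Let $\ell^*$ be the last index. Set
$$\phi_i(k)=k+\sum_{\ell=0}^{\ell^*}\xi_{i,\ell}(k).$$
The function $\xi_{i,0}$ is a constant, uniform in $\{0,\dots,w-1\}$. For $\ell\ge1$, the function $\xi_{i,\ell}$ takes uniform values in $\{0,\dots,W_\ell-1\}$ at the multiples of $W_\ell^2$ and is linear in between. All these values are independent, and we call them the variables of *level* $\ell$.

The levels from $\ell$ onward sum to a number in $[0,2(W_\ell-1)]$. The absolute slopes of all levels sum to at most $\sum_{\ell\ge1}1/W_\ell\le2/W_*\le1/B$. So the first two requirements always hold.

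We fix the levels in order. We maintain that, once the levels below $\ell$ are fixed, every $N(p,t)$ has conditional expectation at most $\mu_\ell$, where
$$\mu_0=B,\qquad\mu_{\ell+1}=(1+W_{\ell+1}^{-1/4})\,\mu_\ell .$$
For large $c_2$, every $\mu_\ell$ is at most $2B$. The invariant holds initially because $\Pr[\lfloor\phi_i(k)\rfloor=t]\le1/w$.

*Dependencies.* Suppose the levels below $\ell$ are fixed. An entry $(i,k)$ depends on at most two variables per remaining level. So each possible value of $\lfloor\phi_i(k)\rfloor$ has probability at least $\prod_{j\ge\ell}W_j^{-2}\ge W_\ell^{-4}$. By the invariant, at most $2BW_\ell^4$ entries can contribute to a given $N(p,t)$.

A variable of level $\ell$ affects at most $2BW_\ell^2$ entries, and each entry can contribute to at most $2W_\ell$ counts. Thus each count shares level-$\ell$ variables with at most $16B^2W_\ell^7$ others.

*Fixing a level $\ell<\ell^*$.* The expectation of $N(p,t)$ given level $\ell$ is a sum of independent terms, one per sequence. Each entry has a variable of level $\ell+1$ with interpolation weight at least $1/2$. When all other variables are fixed, at most two of its values give $\lfloor\phi_i(k)\rfloor=t$. Each term is therefore at most $2b/W_{\ell+1}$.

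Since $\mu_\ell\ge b$, the sum exceeds $\mu_{\ell+1}$ with probability at most $\exp(-\sqrt{W_{\ell+1}}/6)$. The number of dependencies is polynomial in $W_{\ell+1}$, because $B\le W_{\ell+1}$ and $W_\ell\le4W_{\ell+1}^2$. For large $c_2$, the local lemma fixes level $\ell$ and preserves the invariant. The conditional expectations are computed by enumerating at most $w^4$ outcomes per entry.

*Fixing the last level.* For $c_1\ge12$ we have $\Pr[N(p,t)\ge c_1bB]\le2^{-c_1B}$. There are at most $16B^2(c_2B)^{14}$ dependencies, so the local lemma applies once $c_1$ is large enough. ∎

## III. Constant-factor planning above the threshold

We now show that any fixed excess of the clearance over the radius suffices for a constant factor.

**Theorem 3** (Constant-factor planning). *Fix $d\ge2$ and $\kappa>1$. There are a constant $c=c(d,\kappa)$ and a randomized algorithm, with expected running time polynomial in $R$ and $1/\delta$, with the following property. Given a problem with $\delta\ge\kappa\rho$ and a bound $M\in(0,\infty]$, it does one of two things:*

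* *it correctly reports that no $\delta$-robust plan has makespan at most $M$; or*
* *it returns a plan of makespan at most $cM$, whose total length is at most $c$ times that of every $\delta$-robust plan of makespan at most $M$.*

Taking $M=\infty$ approximates the total length. Doubling $M$, starting from $\max_i\|s_i-g_i\|$, approximates the makespan.

We may assume $\kappa\le2$. We may also assume $\delta=\kappa\rho$: increase $\rho$ and decrease $\delta$, keeping $\rho+\delta$ and $\mathcal C^f$ unchanged. This preserves robust plans and at most halves $\delta$. After rescaling,
$$\rho=1,\qquad\delta=1+4\eta,\qquad\lambda:=2+2\eta,\qquad0<\eta\le1/4 .$$
The starts are pairwise at least $2\lambda+4\eta$ apart, and so are the goals. Hidden constants in this section depend on $d$ and $\eta$.

### A. Moving one robot through a crowd

The basic maneuver has parked robots make way for a moving one. This idea underlies [6], [7], and [8] also displaces robots that do not themselves obstruct the path. We need a version whose effect is local.

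**Lemma 4** (Jump). *Suppose the robots occupy distinct points of a set of* sites. *The sites are pairwise at least $\lambda$ apart, and $\mathcal B_1(p)\subset\mathcal C^f$ for each site $p$. Let an occupied site $u$ be joined to a vacant site $v$ by a polygonal path of length $O(1)$ in $\mathcal C^f$. Then the robot at $u$ can be moved to $v$, with all other robots ending where they began, in time and total length $O(1)$. All motion occurs within distance $O(1)$ of $u$.*

*Proof.* The closed unit balls about the other occupied sites are disjoint and free, and they contain neither $u$ nor $v$. Reroute the path along their boundaries. It still has length $O(1)$, and it now stays at distance at least $1$ from each of these sites.

Let $f(t)=1$ for $t\le2$ and $f(t)=\max\{0,1-\eta(t-2)/2\}$ for $t\ge2$. When the moving robot is at $x$, place the robot of site $p$ at
$$p+\theta f(\|p-x\|)\frac{p-x}{\|p-x\|}.$$
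First raise $\theta$ from $0$ to $1$ with $x=u$. Then move $x$ along the path. Finally lower $\theta$ to $0$ with $x=v$. Each parked robot stays in its free unit ball.

Two points at distances $t,t'$ from $x$ that subtend an angle $\psi$ at $x$ have squared distance
$$(t-t')^2+2tt'(1-\cos\psi).$$
The map $t\mapsto t+\theta f(t)$ does not decrease $t$ and has slope at least $1-\eta/2$. Hence parked robots remain at distance at least $(1-\eta/2)\lambda\ge2$ from one another.

They also avoid the moving robot. In the middle phase $t+f(t)\ge2$ because $t\ge1$, and in the other two phases $t\ge\lambda$.

Only the $O(1)$ robots within $2+2/\eta$ of the path move. Their positions are $O(1)$-Lipschitz in $x$ and $\theta$, which gives the bounds on time and length. ∎

### B. Proof of Theorem 3

We construct sites and group them into clusters, each with a constant number of spare sites. We then execute a packet schedule by jumps between clusters.

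*Step 1: Routes.* Call robot $i$ a *traveler* if $\|s_i-g_i\|\ge\lambda$. If there is no traveler, all robots can move straight to their goals simultaneously, by the calculation in Step 4. This is optimal for both costs, so we assume that travelers exist.

Apply Lemma 1 to the travelers with $r=\eta$ and $\varepsilon=1$. Take $h_i(\ell,\tau)=\ell$ for $\tau\le4M$, and $h_i=\infty$ otherwise. If the lemma fails, no $\delta$-robust plan has makespan at most $M$. Otherwise
$$\tau^*:=\max_i\tau_i\le4M,\qquad\sum_i\|\pi_i\|\le2\sum_iL_i^*\tag{1}$$
for every such plan. Summing over the scales shows that each cell contains $O(\tau^*)$ path vertices.

Call the starts and goals *terminals*. Let $G$ be the graph on the terminals and the vertices of the paths $\pi_i$, in which points at distance less than $\lambda$ are adjacent. Every vertex has clearance at least $1+3\eta$, so every edge of $G$ is a free segment. Each component of the subgraph induced by the terminals is a single point or a start–goal pair.

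A vertex is *start-free* if it is at distance at least $\lambda$ from every start. *Goal-free* is defined in the same way. A component of $G$ is *active* if it contains some $\pi_i$. We claim that every vertex of an active component is within five edges of a start-free vertex, and within five edges of a goal-free vertex.

Every vertex of an active component is within two edges of a vertex $v$ of some $\pi_i$. Suppose $\|v-s\|<\lambda$ for a start $s$. The path $\pi_i$ has a vertex at distance at least $\lambda$ from $s$, namely $g_i$ if $s=s_i$, and $s_i$ otherwise. Walk along $\pi_i$ from $v$ toward that vertex, and stop at the first vertex $p$ with $\|p-s\|\ge\lambda$.

Then $\|p-s\|<\lambda+\eta$, so $p$ is farther than $\lambda$ from all other starts. Hence $p$ is start-free. It is within three edges of $v$, by way of $s$ and the predecessor of $p$. The argument for goals is symmetric, which proves the claim.

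*Step 2: Clusters.* Put $q=6c_1+1$ and $K=50q$. In each active component choose a maximal set of *centers* at pairwise graph distance greater than $2K$. Assign every vertex to a nearest center. Each resulting *cluster* contains the graph ball of radius $K$ about its center and lies in the ball of radius $2K$.

Next we choose *marks*. If a component is a single cluster, mark one start-free vertex in it. Otherwise, from each center follow a shortest path toward another center. For $j=1,\dots,2q$, mark a vertex within five edges of the $20j$-th vertex of this path. Choose it start-free for odd $j$ and goal-free for even $j$. The marks are pairwise at graph distance at least $10$. Each lies, together with its neighbors, in the cluster for which it was chosen.

*Step 3: Sites.* Consider the subgraph of $G$ induced by the terminals and the marks. No component of it contains two marks. A start-free mark $p$ is at distance less than $\lambda$ from at most one terminal, which must be a goal $g$. So its component is $\{p\}$, an edge $p,g$, or an induced path $p,g,s$ ending in a start. Goal-free marks behave symmetrically.

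In each three-vertex component, make both ends sites. In every other component make one vertex a site, choosing a terminal if there is one. Sites are pairwise nonadjacent, so they satisfy the hypotheses of Lemma 4.

The *home* of a terminal is the unique site in its component that is a terminal. Distinct starts have distinct homes, and so do distinct goals. The start and goal of a non-traveler have the same home.

The component of a start-free mark contains a site, equal or adjacent to the mark, that is not the home of a start. The symmetric statement holds for goals. Let $n_s(Q)$ and $n_g(Q)$ count the start homes and goal homes in a cluster $Q$. If its component has several clusters, then
$$Q\text{ contains at least }\max\{n_s(Q),n_g(Q)\}+q\text{ sites.}\tag{2}$$
If $Q$ is a whole component, then $n_s(Q)=n_g(Q)$ and $Q$ has at least one further site. Every cluster has Euclidean diameter $O(1)$, and hence $O(1)$ sites.

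*Step 4: Reaching and leaving the sites.* All robots move linearly and simultaneously from their starts to their start homes. Each robot either stays put or moves less than $\lambda$ to a goal, and these goals are distinct.

A moving robot remains at distance at least $2\lambda-\lambda$ from a stationary one. Two moving robots are each within $\lambda/2$ of their starts in the first half of the motion. In the second half they are each within $\lambda/2$ of their destinations. They too remain at distance at least $\lambda$.

The plan will end with the symmetric motion from the goal homes to the goals. In these two motions a non-traveler covers exactly $\|s_i-g_i\|$, and a traveler covers less than $2\lambda\le2\|\pi_i\|$.

*Step 5: Rounds.* Form a directed multigraph on the clusters. Each robot in an active component contributes an arc from the cluster of its start home to the cluster of its goal home. Add arcs for fictitious robots, from clusters with $n_s<n_g$ to clusters with $n_s>n_g$, until each cluster has in-degree and out-degree $\max\{n_s,n_g\}$. Then add empty loops to make the multigraph regular of degree $O(1)$.

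A regular bipartite multigraph decomposes into perfect matchings. So the arcs split into $O(1)$ *rounds*, each with one arc leaving and one arc entering every cluster. We execute the rounds in order. Between rounds, $Q$ contains exactly $\max\{n_s(Q),n_g(Q)\}$ real and fictitious robots, and hence at most that many real ones.

*Step 6: Executing a round.* Consider a real robot whose arc in this round is not a loop. It is a traveler. List the clusters met by $\pi_i$, extended to its two homes, and erase cycles from the list. The list has $O(\|\pi_i\|)=O(\tau^*)$ entries, and consecutive clusters are adjacent in $G$. Each cluster occurs in $O(\tau^*)$ lists.

Apply Lemma 2 with $b=1$, $B=2$ and $w=O(\tau^*)$. For $k\ge1$, robot $i$ jumps into the $k$-th cluster of its list at step $\lfloor2\phi_i(k)\rfloor$. Its consecutive jumps are between one and three steps apart, and the round has $O(\tau^*)$ steps.

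Suppose $Q$ is an intermediate cluster for a robot that occupies or enters it during step $t$. That robot entered at one of the steps $t-3,\dots,t$. These steps correspond to at most three values of $\lfloor\phi_i(k)\rfloor$, so there are at most $6c_1$ such robots.

The only other robots that can be in $Q$ are those present at the beginning of the round and the one whose list ends in $Q$. By (2), the robots entering $Q$ at step $t$ can therefore be given distinct sites that are vacant at the beginning of that step.

Each jump follows at most $8K+1$ edges of $G$, so Lemma 4 applies. The jumps of one step start at distinct sites. By a packing argument, each interferes with only $O(1)$ others. Color them with $O(1)$ colors and execute each color class in parallel. A step then takes time $O(1)$, and each jump adds $O(1)$ to the total length.

After the last round, every robot is in the cluster of its goal home, and only travelers can be misplaced. Every cluster has a vacant site. For each misplaced robot, move the occupant of its goal home, if any, to a vacant site of the cluster, and then move the robot home. This takes at most two jumps per traveler and $O(1)$ parallel steps.

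The makespan is $O(\tau^*)$. The total length is $O(\sum_i\|\pi_i\|)$ plus the straight-line distances of the non-travelers. The theorem follows from (1). ∎

## IV. Near-optimal planning with large clearance

With more clearance, robots can avoid one another almost without slowing down. We state the result for arbitrary monotone costs.

**Theorem 5** (Near-optimal planning). *For each $d\ge2$ there is a constant $c(d)$ with the following property. Let $0<\varepsilon<1$, and suppose*
$$(\delta/\rho)^{d-1}\ge c(d)\,\varepsilon^{-(d+1)}\log(2/\varepsilon).\tag{3}$$
*Let $f_i(L,A)\in[0,\infty]$ be polynomial-time computable and nondecreasing in both arguments. In expected time polynomial in $R$, $1/\delta$ and $1/\varepsilon$, we can compute a plan of finite cost such that*
$$\sum_if_i(L_i,A_i)\le\sum_if_i\big((1+\varepsilon)L_i^*,(1+\varepsilon)A_i^*\big)$$
*for every $\delta$-robust plan. The algorithm may report failure only if no $\delta$-robust plan makes the right-hand side finite.*

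Linear functions $f_i$ give a factor $1+\varepsilon$ for any nonnegative combination of lengths and arrival times. Functions with values in $\{0,\infty\}$ show that any deadlines met by a robust plan can be met within a factor $1+\varepsilon$. A search over a common deadline gives the same for the makespan.

*Proof.* We may assume that $\varepsilon$ is small in terms of $d$, and it suffices to obtain a factor $1+O(\varepsilon)$. Hidden constants depend only on $d$. Put $a=\varepsilon\delta$. By (3), $a\ge2\rho$. We construct motions of speed at most $1+O(\varepsilon)\le2$ and slow them down uniformly at the end.

A robot with $\|s_i-g_i\|<\delta/2$ moves straight to its goal at time zero, at unit speed. To the remaining robots we apply Lemma 1 with $r=\delta/4$ and
$$h_i(\ell,\tau)=f_i\big((1+C\varepsilon)\ell,\ (1+C\varepsilon)\ell+C\varepsilon\tau\big),$$
where $C=C(d)$ is sufficiently large.

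*Step 1: Stations.* Each remaining robot first moves to a *depot* $p_i$ within $10a$ of $s_i$. If some goal is closer than $10a$ to $s_i$, that goal is unique, and we choose $p_i$ at distance exactly $10a$ from it. Otherwise $p_i=s_i$. Call the depots and all goals *stations*. Stations are pairwise at least $10a$ apart, and any ball of radius $O(\delta)$ contains $O(1)$ of them.

Prepend the segment from $p_i$ to $s_i$ to $\pi_i$. Whenever this path first meets the ball of radius $3a$ about a station other than $p_i$ and $g_i$, replace the portion up to its last exit by a shortest arc on the boundary. Call the result $\gamma_i$.

Since $\pi_i$ is tidy, there are $O(\|\pi_i\|/\delta)$ such arcs. Hence $\|\gamma_i\|\le(1+O(\varepsilon))\|\pi_i\|$. Moreover, $\gamma_i$ stays within $10a$ of $\pi_i$, and its length inside any ball of radius $O(\delta)$ is $O(\delta)$.

*Step 2: Timing.* Parametrize $\gamma_i$ by arc length, extended as a constant beyond its end. List the cells of the points $\gamma_i(k\delta)$ for $0\le k\le\lceil\|\gamma_i\|/\delta\rceil$. A cell occurs $O(1)$ times in one list. For the robots of scale $\tau$, each list has $O(\tau/\delta)$ entries. By Lemma 1(i), each cell occurs $O(\tau/\delta)$ times in these lists.

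Apply Lemma 2 to each scale separately, with $w=\lceil\varepsilon\tau/\delta\rceil$, $b=O(1)$ and $1/\varepsilon\le B=O(1/\varepsilon)$. The *nominal motion* of robot $i$ has arc-length parameter $k\delta$ at time
$$\varepsilon\tau_i+11a+\delta\,\phi_i(k),$$
and the parameter is linear in between. The robot is *in transit* from the time $t_i^0$ at which this motion begins until the time $t_i^1$ at which it reaches the end of $\gamma_i$. We have
$$\varepsilon\tau_i\le t_i^0=O(\varepsilon\tau_i),\qquad t_i^1\le t_i^0+(1+\varepsilon)\|\gamma_i\|\le2\tau_i .$$

Divide time into *slots* $[k\delta,(k+1)\delta]$. A robot in transit during slot $k$ has a scale between $\max(\delta,k\delta/2)$ and $(k+1)\delta/\varepsilon$. So only $O(\log(1/\varepsilon))$ scales are in transit in any slot.

A robot in transit is always within $O(\delta)$, in space and in time, of one of its list entries. By Lemma 2, in any one slot its nominal position comes within $\delta$ of those of at most
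$$D=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big)$$
other robots in transit.

*Step 3: Perturbation.* Let $\zeta_i(t)$ take independent uniform values in $\mathcal B_a(0)$ at the multiples of $\delta$, and let it be linear in between. In transit, robot $i$ is at its nominal position plus $\zeta_i(t)$. This adds at most $2\varepsilon$ to its speed. It moves from $p_i$ to $p_i+\zeta_i(t_i^0)$ during $[t_i^0-a,t_i^0]$, and from $g_i+\zeta_i(t_i^1)$ to $g_i$ during $[t_i^1,t_i^1+a]$.

For each slot and each pair of robots, consider the event that they collide in that slot while both are in transit. This is possible only if their nominal positions come within $2\rho+2a\le\delta$.

Cover the relevant time interval by $O(\delta/\rho)$ instants spaced at most $\rho$ apart. If the robots collide, they are within $6\rho$ of each other at one of these instants. At a given instant, one of the two random values that determine $\zeta_i$ has weight at least $1/2$. So this happens with probability at most $(12\rho/a)^d$. Each event therefore has probability
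$$O\big(\varepsilon^{-d}(\rho/\delta)^{d-1}\big).$$
Each event depends on four random values and shares them with $O(D)$ other events. By (3), the local lemma yields perturbations for which none of the events occurs.

*Step 4: Validity and cost.* Until time $\delta/2$ every robot is within $\delta$ of its start, so no collision is possible. Afterwards every robot is either in transit or within $a$ of one of its own stations. Two robots near stations are at least $8a$ apart. A robot in transit stays at least $2a$ from the stations of other robots, and hence at least $a\ge2\rho$ from robots near them. Step 3 excludes all remaining collisions. Obstacles are avoided because robot $i$ stays within $11a$ of $\pi_i$.

After slowing down to unit speed, each robot routed by Lemma 1 satisfies
$$L_i\le(1+C\varepsilon)\|\pi_i\|,\qquad A_i\le(1+C\varepsilon)\|\pi_i\|+C\varepsilon\tau_i .$$
Its cost is thus at most $h_i(\|\pi_i\|,\tau_i)$. Each of the other robots has $L_i\le L_i^*$ and $A_i\le(1+O(\varepsilon))A_i^*$. Lemma 1(ii), together with $L_i^*\le A_i^*$, gives the claimed inequality. We report failure if Lemma 1 fails or the resulting cost is infinite. ∎

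## V. Hardness below the threshold

When $\delta<\rho$, a robust plan may use corridors in which two robots cannot pass each other. To use such a corridor when it holds $m$ parked robots, we must pay $\Theta(m^2)$ once to empty it. Each later passage costs only $O(m)$. We show that deciding which corridors to empty is intractable.

**Theorem 6** (No constant factor below the threshold). *Fix $d\ge3$, a rational $0<\kappa<1$, and $K\ge1$. Consider problems in polyhedral workspaces with $\delta=\kappa\rho$, in which $1/\delta$ is polynomial in the input size and a $\delta$-robust plan exists. Given such a problem and a number $Z$, it is NP-hard under randomized reductions to distinguish between the following cases:*

*(i) some $\delta$-robust plan has total length at most $Z$;*

*(ii) every plan, robust or not, has total length greater than $KZ$.*

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the hypothesis $\kappa>1$ of Theorem 3 cannot be replaced by any $\kappa<1$ when $d\ge3$.

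### A. Networks with doors

**Definition 2** (Door network). A *door network* is a bipartite graph together with a set of edges called *doors*, an integer price $P\ge1$, and vertex pairs $(s_x,t_x)$ called *demands*. For a set $O$ of *open* doors, let
$$\operatorname{val}(O)=P|O|+\sum_x\operatorname{dist}_O(s_x,t_x),$$
where distances are measured after deleting the doors outside $O$.

This is a special case of non-uniform buy-at-bulk network design. We need its hardness with unit lengths, unit demands and a bounded price, so we include a proof. The method of random canonical paths and large girth is that of Andrews [17].

We use the following consequence of the PCP theorem and parallel repetition [18], [19]. For every $\theta>0$ there is a $k$ for which the following *label cover* problem is NP-hard. We are given a bipartite multigraph with edge set $E$. Each edge has a nonempty set of satisfying pairs of labels from $\{1,\dots,k\}$. We must distinguish the case where some labeling of the vertices satisfies all edges from the case where every labeling satisfies at most $\theta|E|$ edges.

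**Lemma 7.** *For every $K$ there is a price $P$ for which it is NP-hard, under randomized reductions, to distinguish $\min_O\operatorname{val}(O)\le Z$ from $\min_O\operatorname{val}(O)>KZ$. This holds even when the demands have distinct endpoints and are all connected once every door is open.*

*Proof.* Take $\theta=(56K)^{-2}/4$ and the corresponding $k$. Choose an integer $h>56K$ with $k^2e^{-h/8}\le1/4$. Put $P=64kh$, and let $N$ be a sufficiently large constant.

*Construction.* For each vertex $u$, label $a$ and $j\in\{1,\dots,h\}$, create a *bundle* $(u,a,j)$ of $N\deg(u)$ doors. All doors are vertex-disjoint, and each has an entrance and an exit. For each edge $uv\in E$, create $PN$ demands on new vertices. There are $n=PN|E|$ demands in total.

For each demand $x$ of $uv$ and each satisfying pair $(a,b)$ of $uv$, build a *chain*. Choose one door, uniformly and independently, from each of the bundles
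$$(u,a,1),\dots,(u,a,h),\ (v,b,1),\dots,(v,b,h).$$
Use ordinary edges to join $s_x$ to the first entrance, each exit to the next entrance, and the last exit to $t_x$. The union of the chains of $x$ is the *gadget* of $x$. The graph is bipartite, with the vertices $s_x$ and the exits on one side. Put $Z=7hn$.

If some labeling satisfies all edges, open the bundles of its labels. This costs $2hn$, and every demand has an open chain of length $4h+1$. So $\operatorname{val}\le Z$. From now on, suppose every labeling satisfies at most $\theta|E|$ edges.

*Many demands are blocked.* Fix $O$ with $P|O|\le KZ$. Call a label $a$ *popular* at $u$ if at least half of the doors in the bundles $(u,a,1),\dots,(u,a,h)$ are open. If $u$ has $n_u$ popular labels, then
$$\sum_{uv\in E}(n_u+n_v)=\sum_u\deg(u)\,n_u\le14K|E| .$$
So at least three quarters of the edges have $n_u+n_v\le56K$.

Give each vertex a random popular label, if it has one. This satisfies, with probability at least $(56K)^{-2}$, each of those edges that has a satisfying pair of popular labels. By the choice of $\theta$, there are at most $|E|/4$ such edges. Hence at least half of all edges have no satisfying pair of popular labels.

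Call a demand *blocked* if each of its chains has at least $h/4$ closed doors. By Hoeffding's inequality, a chain with an unpopular label has fewer than $h/4$ closed doors with probability at most $e^{-h/8}$. Thus at least $n/2$ demands are blocked independently with probability at least $3/4$ each. Fewer than $n/4$ demands are blocked with probability at most $e^{-n/16}$.

There are $2khN|E|=n/32$ doors. A union bound shows that, with probability at least $0.9$, every $O$ with $P|O|\le KZ$ blocks at least $n/4$ demands.

*Most demands are tree-like.* Form an incidence multigraph on the demands and doors, with one edge for each random choice. A demand has degree at most $2hk^2$, and a door has expected degree at most $Pk$. Call a demand *tree-like* if its neighborhood of radius $2h^2$ contains no cycle, where a double edge counts as a cycle.

If a demand is not tree-like, there is a path of length at most $4h^2+1$ from it and a further edge between two vertices of that path. The expected number of paths of such length is bounded independently of $N$. Given a path, the further edge exists with probability $O(1/N)$, since each choice hits any given door with probability at most $1/N$. By Markov's inequality, for large $N$ all but $n/8$ demands are tree-like with probability at least $0.9$.

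*Blocked tree-like demands are expensive.* Let $x$ be such a demand. Suppose a simple path with fewer than $h^2$ edges joins $s_x$ to $t_x$ and avoids closed doors.

The gadgets that this path visits are glued along single doors in the pattern of a tree, and each consists of internally disjoint chains. Consequently, a subpath that leaves a gadget at one end of a door can return only at the other end of the same door. Replace every such excursion from the gadget of $x$ by its door. The result is a chain of $x$. Each of its at least $h/4$ closed doors came from an excursion.

The excursion for a closed door $e$ begins with an ordinary edge of another gadget containing $e$. Apply the same replacement to this excursion, now relative to that gadget. We obtain a path in that gadget which is no longer than the excursion and forms a cycle with $e$. Cycles in that gadget have length $8h+2$. The original path therefore has at least $(h/4)(8h+1)>h^2$ edges, a contradiction.

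With probability at least $0.8$, then, every $O$ with $P|O|\le KZ$ leaves at least $n/8$ demands at distance at least $h^2$. Its value is at least $nh^2/8>KZ$. ∎

### B. Proof of Theorem 6

Take a door network from Lemma 7 with $\nu$ vertices. We use units in which $\rho=1$ and rescale at the end. There will be $w$ *travelers* per demand and $m=Pw$ *guards* per door, so $R=O(\nu^2m)$.

Let $\Lambda=O(R^{1/3})$ be a multiple of $10$ such that $[0,\Lambda]^d$ has at least $2R$ interior points of $10\mathbb Z^d$. Choose $w$ polynomial in $\nu$ and large enough that $\nu\Lambda\le m$. Put $H=30m$.

*Workspace.* Number the vertices on each side of the graph from $0$. Vertex $i$ of the first side and vertex $j$ of the second side become the *rooms*
$$[2i\Lambda,(2i+1)\Lambda]\times[0,2\nu\Lambda]\times[-\Lambda,0]\times[0,\Lambda]^{d-3},$$
$$[0,2\nu\Lambda]\times[2j\Lambda,(2j+1)\Lambda]\times[H,H+\Lambda]\times[0,\Lambda]^{d-3}.$$
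We call the third coordinate the height. An edge $ij$ becomes a vertical *shaft* between heights $0$ and $H$, whose axis consists of the points $(2i\Lambda+5,\,2j\Lambda+5,\,z,\,5,\dots,5)$. Its cross-section is a fixed rational polytope that contains the ball of radius $1+\kappa$ about the axis and lies in the open ball of radius $2$. Such a polytope exists because $\kappa<1$. The workspace is the union of the rooms and shafts.

The guards of a door stand on its axis, at spacing $4$, in the middle third of the shaft. Their goals equal their starts. The interior points of $10\mathbb Z^d$ in a room are its *parking points*. The travelers of demand $x$ start at distinct parking points of the room $s_x$ and end at distinct parking points of the room $t_x$.

*From open doors to a robust plan.* Inside a room, a robot can move along the axis-parallel lines through the points of $10\mathbb Z^d+(5,\dots,5)$. It can reach a parking point from a nearest such point. In doing so it stays at distance at least $5$ from the walls and from all other parking points. The shaft axes continue these lines with room for a ball of radius $1+\kappa$. A trip within one room has length $O(\nu\Lambda)=O(m)$.

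Given $O$ of finite value, move the guards of its doors to parking points that no traveler uses, one at a time and lowest first. Move each traveler in turn along a shortest open path. Then return the guards in reverse order. This plan is $\delta$-robust, and its total length is
$$O(m)\Big(m|O|+w\sum_x\operatorname{dist}_O(s_x,t_x)\Big)=O\big(mw\operatorname{val}(O)\big),$$
with a constant that depends only on $d$. In particular, a robust plan always exists.

*From any plan to open doors.* If the center of a robot has height strictly between $0$ and $H$, its horizontal cross-section lies in a shaft. The center is then at distance less than $1$ from the axis. Two robots in the same shaft therefore cannot have the same height.

Let $O$ be the set of doors that some traveler crosses from end to end. Every guard of such a door must leave the shaft at some time, since otherwise it and the traveler would have equal heights at some moment. So each of these guards travels at least $H/3$.

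Each traveler of demand $x$ makes at least $\operatorname{dist}_O(s_x,t_x)$ crossings, each of length at least $H$. The total length of the plan is thus at least
$$\frac H3\Big(m|O|+w\sum_x\operatorname{dist}_O(s_x,t_x)\Big)=10\,mw\operatorname{val}(O).$$

The two bounds differ by a factor that depends only on $d$, so Lemma 7 with a sufficiently large gap gives the gap $K$. The workspace has diameter $O(m)$. After scaling it into the unit cube, $1/\delta$ is polynomial in $\nu$. ∎

## VI. Discussion and future work

For ball robots, clearance does more than make a finite sample set sufficient. Once it exceeds the radius by a fixed factor, routes chosen by a linear program on one roadmap can be coordinated with a constant loss. The loss tends to zero as $\delta/\rho$ grows, uniformly in the number of robots and in the obstacles. Below the radius, and in dimension at least three, no polynomial-time planner can guarantee a constant factor for total length unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This applies in particular to every method of searching a tensor roadmap.

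Several questions remain open.

* **The lower bound.** It uses a third dimension to lay out an arbitrary graph, and it concerns only total length. We do not know whether the same threshold holds in the plane or for makespan. We also do not settle the boundary case $\delta=\rho$.
* **The required clearance.** In the plane, condition (3) asks for $\delta/\rho$ of order $\varepsilon^{-3}\log(1/\varepsilon)$. We have no matching lower bound.
* **Practical use.** The constants in our proofs are large, and we have not implemented the algorithms. It would be useful to learn whether a simpler scheduler, applied to the routes of Lemma 1, performs well on realistic fleets.
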